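# On the Cost Functions for Which Tree Queries Can Be Optimized: A Dichotomy for Left-Deep Processing Trees without Cross Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** For tree queries, optimal left-deep processing trees without cross products can be found efficiently if the cost function has the ASI property. We show that, unless P = NP, there is no other tractable case among the monotone cost functions. These are the functions that charge each join a nonnegative amount depending on the sizes of its two inputs and its output, non-decreasing in the sizes of the outer input and the output. Either such a function is a power law, up to terms that telescope, or it is not. In the first case it has the ASI property, and polynomially many real operations suffice. In the second case join ordering is strongly NP-hard. Neither continuity nor computability is assumed.

In particular, join ordering for tree queries is strongly NP-hard under the sort merge cost function, for which a polynomial algorithm had been claimed. We complement this with a quasi-polynomial approximation scheme for sort merge, for queries whose connected subqueries all have size at least one.

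## 1 Introduction

The basic positive result on join ordering is due to Ibaraki and Kameda [7] and to Krishnamurthy, Boral, and Zaniolo [8]. If the query graph is a tree and the cost function has the adjacent sequence interchange (ASI) property of Monma and Sidney [11], then an optimal left-deep processing tree without cross products can be found in polynomial time. This covers simple models of nested loop and hash joins. It does not cover sort merge joins.

Cluet and Moerkotte [3] set out to enlarge the class of tractable cost functions. They call a cost function ΣIR if it has the same optimal plans as $C_{out}$, the sum of the intermediate result sizes. They showed that $C_{out}$ has the ASI property, argued that sort merge is ΣIR, and concluded that sort merge is tractable on tree queries. Their main theorem, which is independent of this argument, is that allowing cross products makes star queries NP-complete.

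Much of the later work fixes the cost function and varies the plans or the graphs. Examples are the hardness of bushy trees with cross products [13], the hardness of approximation on cyclic graphs [2], and algorithms for special graphs [14]. Moerkotte's survey [10] also records that star queries are NP-hard if the optimizer may choose between two join methods. To our knowledge, no classification of cost functions has been given.

The closest results come from single machine scheduling. Rothkopf and Smith [12] proved that essentially only linear and exponential delay costs admit a priority index rule. Since sizes multiply where times add, this points to logarithms and powers in our setting. But it excludes only one kind of algorithm. Höhn and Jacobs [5] proved strong NP-hardness for piecewise linear costs that are constructed by the reduction.

We determine the complexity for every *fixed* monotone cost function. Let $x$, $y$, and $z$ be the sizes of the outer input, the inner input, and the output of a join. The functions

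$$\alpha(y,z/x)\,x^p+\beta(y,z/x)+\Psi(z)-\Psi(x),$$

and those with $\ln x$ in place of $x^p$, have the ASI property. Every other monotone cost function makes left-deep join ordering without cross products strongly NP-hard on tree queries. Sort merge is on the hard side, so the tractability claim of [3] cannot be repaired unless P = NP.

Section 2 introduces the model, examines the ΣIR property, and treats the tractable case. Section 3 proves hardness for all remaining functions. Section 4 gives the approximation scheme, and Section 5 lists open problems.

## 2 Preliminaries and First Results

### 2.1 The Join-Ordering Problem

A *tree query* consists of $n$ relations with positive integer sizes and a tree on these relations. Each edge carries a rational selectivity $f$ with $0<f<1$. The size $|S|$ of a connected set $S$ is the product of the sizes of its relations and the selectivities of its edges. As usual, this estimate need not be an integer. We call a query *proper* if $|S|\ge1$ for all connected $S$.

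A left-deep tree without cross products, or *plan*, is an ordering $s=s_1\ldots s_n$ of the relations in which every prefix is connected. Its *intermediate sizes* are the numbers $|s_1\ldots s_i|$ for $2\le i\le n-1$.

**Definition 1.** A *monotone cost function* is a function $c(x,y,z)\ge0$, defined for reals $x,z>0$ and integers $y\ge1$, that is non-decreasing in $x$ and in $z$. The problem *LD-Tree*$(c)$ asks for a plan of a given tree query that minimizes

$$C(s):=\sum_{i=2}^n c\bigl(|s_1\ldots s_{i-1}|,\ |s_i|,\ |s_1\ldots s_i|\bigr).$$

The four functions considered in [3] are

$$c_{out}=z,\qquad c_{hl}=1.2x,\qquad c_{nl}=xy,\qquad c_{sm}=g(x)+g(y),$$

where $g(x)=x(1+\log x)$ and $\log$ has base 2. For $x<1$ we put $g(x)=x$. This convention is immaterial, since all our results on sort merge hold for proper queries.

A general $c$ takes real values. In upper bounds we therefore count *operations*: arithmetic, comparisons, rounding, and evaluations of $\exp$, $\ln$, and the functions describing $c$. Hardness refers to ordinary Turing machines and polynomial-time Turing reductions.

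### 2.2 Sort Merge and the ΣIR Property

If a plan has intermediate sizes $x_2,\ldots,x_{n-1}$, then

$$C_{sm}(s)=\sum_{i=1}^n g(|s_i|)+\sum_{i=2}^{n-1}g(x_i).\tag{1}$$

The first sum is the same for all plans. The argument in [3] takes the second sum to be minimal exactly when $\sum x_i$ is minimal. This fails for four relations.

Take the chain $R_1,R_2,R_3,R_4$ with sizes $2,2,28,2$ and selectivities $\frac12,\frac12,\frac27$. The possible pairs of intermediate sizes are $(2,28)$, $(16,16)$, $(28,16)$, and $(28,28)$. The first pair has the smallest sum. But $g(2)+g(28)>166$, whereas $2g(16)=160$.

**Observation 2.** *The sort merge cost function is not ΣIR.*

An approximate version does hold.

**Lemma 3.** *Consider a proper query with $n\ge3$. Let $s$ be optimal for $C_{out}$, and let $\bar x$ be the mean of its intermediate sizes. Then $C_{sm}(s)$ is within a factor $1+\frac{\log n}{1+\log\bar x}$ of the optimum.*

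*Proof.* Let $X=(n-2)\bar x$. For $s$, the second sum in (1) is at most $X(1+\log X)$. For any plan it is at least $(n-2)g(\bar x)=X(1+\log\bar x)$, because $g$ is convex and increasing on $[1,\infty)$. ∎

### 2.3 Words, Loops, and Power Laws

We call the natural logarithm of a size a *height*. A *step* is a pair $\tau=(y,a)$ of a positive integer $y$ and a real *shift* $a<\ln y$. It describes a join with a relation of size $y$ under selectivity $e^a/y$. Its cost at height $h$ is

$$F_\tau(h):=c(e^h,y,e^{h+a}).$$

A *word* $w$ is a sequence of steps. Its shift $a(w)$ is the sum of their shifts, and its cost is defined by

$$F_{uv}(h)=F_u(h)+F_v(h+a(u)).\tag{2}$$

Every $F_w$ is non-decreasing. A *loop* is a word of shift zero.

For real $p\ne0$ let $e_p(h)=(e^{ph}-1)/p$, and let $e_0(h)=h$. Then

$$e_p(h+a)=e_p(h)+e^{ph}e_p(a)=e^{pa}e_p(h)+e_p(a).\tag{3}$$

Hence the space $V_p$ spanned by $1$ and $e_p$ is invariant under translation.

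**Definition 4.** A cost function $c$ is a *power law* if there are a real $p$ and real-valued functions $\alpha,\beta,\Psi$ such that, whenever $z<xy$,

$$c(x,y,z)=\alpha(y,z/x)\,e_p(\ln x)+\beta(y,z/x)+\Psi(z)-\Psi(x).$$

The functions $c_{out}$, $c_{hl}$, and $c_{nl}$ are power laws with $p=1$. Under a power law, the cost of every loop lies in $V_p$. We need the converse.

**Lemma 5.** *Let $c$ be monotone. If there is a $p$ such that $F_w\in V_p$ for all loops $w$, then $c$ is a power law.*

*Proof.* Write $\equiv$ for equality modulo $V_p$. Two words of equal shift can be completed to loops by the same step. By (2), their costs are congruent.

Let $\sigma$ be the step $(3,1)$. Define $\Phi$ by $\Phi=0$ on $[0,1)$ and $\Phi(h+1)-\Phi(h)=F_\sigma(h)$ for all $h$. Put

$$\tilde F_w(h):=F_w(h)-\Phi(h+a(w))+\Phi(h).$$

These functions are measurable and locally bounded. They satisfy (2), they are congruent for words of equal shift, and $\tilde F_\sigma=0$. Comparing the words $\sigma w$ and $w\sigma$ gives

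$$\tilde F_w(h+1)-\tilde F_w(h)\in V_p .$$

Let $\omega(h)=h$ if $p\neq0$, and $\omega(h)=h^2$ if $p=0$. Taking differences at distance one maps $V_p+\mathbb R\omega$ onto $V_p$. Therefore

$$\tilde F_w\equiv\gamma\,\omega+P$$

for a real $\gamma$ and a function $P$ of period one and mean zero. The only periodic functions in $V_p+\mathbb R\omega$ are the constants, so $\gamma$ and $P$ are unique. They thus depend only on $a=a(w)$, and we write $\gamma(a)$ and $P_a$. Since $\omega(h+a)\equiv\omega(h)$, uniqueness and (2) yield

$$\gamma(a+b)=\gamma(a)+\gamma(b),\qquad P_{a+b}(h)=P_a(h)+P_b(h+a).\tag{4}$$

On the set $\{0,1,2\}$, the function $P_a$ is constant and $1,e_p,\omega$ are linearly independent. So $\gamma(a)$ is a fixed linear combination of $\tilde F_w(0)$, $\tilde F_w(1)$, and $\tilde F_w(2)$. Taking $w=(3,a)$ and using the monotonicity of $c$, we see that $\gamma$ is bounded on $[0,1]$. An additive function that is bounded on an interval is linear. As $\gamma(1)=0$, we get $\gamma=0$.

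Setting $h=0$ in (4) gives $P_b(a)=P_{a+b}(0)-P_a(0)$. With $\Psi(e^h):=\Phi(h)+P_h(0)$, every step $\tau=(y,a)$ therefore satisfies

$$F_\tau(h)\equiv\Psi(e^{h+a})-\Psi(e^h).$$

This is Definition 4. ∎

### 2.4 Power Laws and the ASI Property

Fix the first relation of the plan and root the query there. Every other relation then corresponds to a step, determined by its size and the selectivity of the edge to its parent. Sequences of such relations correspond to words. We use the ASI property in the one direction that the algorithms need.

**Definition 6.** A cost function has the *ASI property* if, for every rooted tree query, there is a map *rank* from sequences to a totally ordered set such that

$$rank(u)\le rank(v)\ \Rightarrow\ C(suvs')\le C(svus')$$

whenever both sequences are plans and $s$ begins with the root.

The following extends the algorithms of [7, 8] to all power laws. The gluing procedure in its proof is classical [6, 11].

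**Theorem 7.** *Every monotone power law $c$ has the ASI property, and LD-Tree$(c)$ can be solved with $O(n^3)$ operations.*

*Proof.* By (3), every word $w$ has a cost of the form

$$F_w(h)=\alpha(w)e_p(h)+\beta(w)+\Psi(e^{h+a(w)})-\Psi(e^h),$$

where $\alpha(uv)=\alpha(u)+e^{pa(u)}\alpha(v)$. It follows that

$$F_{uv}(h)-F_{vu}(h)=e^{ph}\bigl[\alpha(v)\,e_p(a(u))-\alpha(u)\,e_p(a(v))\bigr].\tag{5}$$

Define

$$rank(w):=\Bigl(\operatorname{sgn}a(w),\ -\frac{\alpha(w)}{e_p(a(w))}\Bigr),$$

with second entry $0$ for loops, and compare ranks lexicographically. Let $rank(u)\le rank(v)$. If $a(u)\le0\le a(v)$, then $F_{uv}\le F_{vu}$ by (2) and monotonicity. Otherwise $e_p(a(u))$ and $e_p(a(v))$ have the same nonzero sign, and $F_{uv}\le F_{vu}$ follows from (5). This is the ASI property.

For a fixed root, start with one block per relation. Repeatedly take a block $v$ of least rank, other than the root block, and append it to the block containing the parent of its first relation. Suppose that some optimal plan for this root keeps all current blocks contiguous. In that plan, $v$ can be moved left until it meets its parent block, because the blocks in between contain no ancestors of $v$ and have no smaller rank. So such a plan also exists after the gluing.

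Each root takes $O(n^2)$ operations. We return the cheapest of the $n$ plans obtained. ∎

## 3 Spider Queries

A *spider* is a tree with at most one node of degree greater than two. Throughout this section, $c$ is a fixed monotone cost function that is not a power law. Constants, including those in $O(\cdot)$, may depend on $c$.

We first extract two loops whose costs, after smoothing, have different curvature. Mixing these loops will let a path of the spider imitate a job with a prescribed quadratic cost.

For a loop $w$ and $\rho>0$, the *smoothed cost* is

$$G(h):=\int_{[0,1]^3}F_w\bigl(h+\rho(\xi_1+\xi_2+\xi_3)\bigr)\,d\xi .$$

It is non-decreasing. One averaging makes a locally bounded function locally Lipschitz, and each further averaging adds a derivative. So $G''$ exists and is locally Lipschitz. Splitting the cube into $N^3$ equal cubes and using monotonicity gives

$$G\Bigl(h-\frac{3\rho}N\Bigr)\le\frac1{N^3}\sum_{0\le i_1,i_2,i_3<N}F_w\Bigl(h+\rho\,\frac{i_1+i_2+i_3}N\Bigr)\le G(h).\tag{6}$$

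**Lemma 8.** *For $k=1,2$ there are loops $u_k$, widths $\rho_k>0$, and heights $h_k$ such that the smoothed costs $G_k$ satisfy $G_k'(h_k)>0$ and*

$$\kappa_1:=\frac{G_1''(h_1)}{G_1'(h_1)}\ <\ \kappa_2:=\frac{G_2''(h_2)}{G_2'(h_2)} .$$

*Proof.* Otherwise there is one number $p$ such that every smoothed cost satisfies $G''=pG'$ wherever $G'>0$. A zero of $G'$ is a minimum of $G'$, so the equation holds there too. Thus every smoothed cost lies in $V_p$.

As $\rho\to0$, the smoothed cost of a loop $w$ converges pointwise to the right limit $F_w(h+)$. Since $V_p$ has finite dimension, this limit lies in $V_p$ and is continuous. As $F_w$ is monotone, it equals this limit. By Lemma 5, $c$ is a power law, a contradiction. ∎

Next we reduce plans of a spider to orders of its paths. The difficulty is that a plan may begin anywhere, and we know too little about $c$ to penalize any starting point. We handle this by giving every path a twin that offers the same advantage.

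A *leg* is a nonempty word $w$ such that $e^a$ is rational for all its steps $(y,a)$, its shift $q$ is nonnegative, and every nonempty prefix has shift at least $q$. Fix constants $h_0\le0$ and $H>0$ with $e^{h_0}$ rational, and an integer $Y>e^H$. Let $w_1,\ldots,w_r$ be legs with shifts $q_1,\ldots,q_r$, in which all prefix shifts are at most $H$ and all sizes $y$ are at most $Y$. For an order $\pi$ of the legs, put

$$D(\pi):=\sum_{j=1}^rF_{w_j}\Bigl(h_0+\sum_{i\text{ before }j}q_i\Bigr).$$

Build a spider as follows.

- The center $R_0$ has size $1$.
- A leaf $Z$ of size $2$ is attached to $R_0$ with selectivity $e^{h_0}/2$.
- Each leg $w_j$, and each *twin* $w_j':=w_j\,(Y,-q_j)$, becomes a path starting at $R_0$. A step $(y,a)$ becomes a relation of size $y$, attached to its predecessor with selectivity $e^a/y$.

**Lemma 9.** *There is a number $E$, depending on the spider, with the following properties.*

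1. *If a plan $s$ first visits the legs in the order $\pi$, then $C(s)\ge E+D(\pi)$.*
2. *For every $\pi$ there is a plan of cost at most $E+D(\pi)+O(1)$.*

*Proof.* Call the part $o$ of a plan that precedes $R_0$ its *opening*. It is empty, or it is $Z$, or it is an ordering of a nonempty prefix $v$ of one path. In the last case define its *saving* to be $F_v(h_0)-C(o)$. In the other cases the saving is $0$. Let $\Gamma$ be the largest saving of any opening, and put

$$E:=\sum_jF_{w'_j}(h_0)-\Gamma .$$

For the first claim, expand $\sum_jF_{w'_j}(h_0)+D(\pi)$ into one term per path relation. Consider a path relation that $s$ joins after $R_0$. At that moment, the joined part of every path is a prefix. The height is the sum of the shifts of these prefixes, plus either $0$ or $h_0$. Every path contributes at least $0$, and every leg $w_i$ already visited contributes at least $q_i$. By monotonicity, the join costs at least its term in the expansion.

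The remaining terms belong to the opening. If there are any, they lie in a twin or in the first leg of $\pi$, so they sum to $F_v(h_0)$. The plan pays $C(o)\ge F_v(h_0)-\Gamma$ for them. All other costs are nonnegative, which proves the first claim.

For the second claim, note that any opening in a leg can be copied in its twin. So $\Gamma$ is attained by an opening that is empty or lies in a twin. Continue this opening with $R_0$, $Z$, the rest of that twin, the other twins, and then the legs in the order $\pi$. Twins have shift zero. The cost is therefore $E+D(\pi)$ plus the cost of joining $R_0$ and $Z$. These two joins involve sizes at most $Ye^H$ and cost $O(1)$. ∎

**Theorem 10.** *If $c$ is monotone and not a power law, then LD-Tree$(c)$ is strongly NP-hard. It is NP-hard even to find a plan within a factor $1+n^{-1/4}$ of the optimum, on spiders whose relation sizes are bounded by a constant and whose selectivities are quotients of integers at most $n$.*

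*Proof.* We reduce from 3-Partition, which is strongly NP-complete [4]. An instance consists of integers $\ell_1,\ldots,\ell_{3m}$, written in unary, with sum $mB$ and $B/4<\ell_j<B/2$. The question is whether they can be split into $m$ groups of sum $B$.

Regard the integers as lengths of jobs. Add $m$ *marker* jobs of length $1$, and give the $i$-th marker the target $i(B+1)-1$. We write $\ell_j$ for the length of any job $j$ and $T_j$ for the target of a marker $j$. The total length is $L=m(B+1)$, and we may assume that $L$ exceeds any given constant. For an order $\pi$ of the jobs, let $t_j$ be the total length of the jobs before $j$, and let

$$pen(\pi):=\sum_{j\text{ marker}}(t_j-T_j)^2 .$$

This is an integer. It can be made zero if and only if the instance has a solution.

*Quadratic costs.* With the data of Lemma 8, define

$$\delta:=L^{-5},\quad N:=L^{13},\quad\kappa:=\frac{\kappa_1+\kappa_2}2,\quad\theta:=\frac{\kappa_2-\kappa_1}4,\quad Q(x):=\frac{x^2}2+\frac{\kappa x^3}6 .$$

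Give job $j$ the polynomial

$$\varphi_j(x):=\frac{Q(x+\delta\ell_j)-Q(x)}{\delta}+\begin{cases}\frac\theta2(x-\delta T_j)^2&\text{if $j$ is a marker,}\\0&\text{otherwise.}\end{cases}$$

It has degree at most two. The first summands telescope along any order, so

$$\sum_j\varphi_j(\delta t_j)=\frac{Q(\delta L)}\delta+\frac\theta2\,\delta^2\,pen(\pi).\tag{7}$$

We have $\varphi_j'(0)=\ell_j(1+O(\delta L))$. Also, $\varphi_j''(0)$ is $\kappa+\theta$ for a marker and $\kappa\ell_j$ otherwise. For large $L$, the ratio $\varphi_j''(0)/\varphi_j'(0)$ therefore lies in $[\kappa_1+\theta/2,\ \kappa_2-\theta/2]$. Hence the linear system

$$\sum_{k=1}^2\lambda_{jk}G_k'(h_k)=\varphi_j'(0),\qquad\sum_{k=1}^2\lambda_{jk}G_k''(h_k)=\varphi_j''(0)$$

has a positive solution with $\lambda_{jk}=\Theta(\ell_j)$. Note that $(\delta L)^3=L^{-12}$. By Taylor's theorem there are numbers $b_j$ such that, for $0\le x\le\delta L$,

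$$\sum_{k=1}^2\lambda_{jk}G_k(h_k+x)=b_j+\varphi_j(x)+O(\ell_jL^{-12}).\tag{8}$$

*The legs.* Choose $h_0\le 0$, with $e^{h_0}$ rational, so that each loop $u_k$ started at height $h_k$ visits only heights at least $h_0+1$. Choose positive integers $M_{jk}=N\lambda_{jk}+O(1)$.

The word of job $j$ is built as follows. For $k=1,2$ and every triple $0\le i_1,i_2,i_3<N$, append

1. a *connecting step* that brings the shift of the prefix to $h_k-h_0+\rho_k(i_1+i_2+i_3)/N$, and then
2. $M_{jk}$ copies of $u_k$.

A final connecting step brings the shift to $\delta\ell_j$. All other nonempty prefixes have shifts in $[1,H-1]$ for a constant $H$. Connecting steps use a constant size $Y>e^H$, chosen at least as large as the sizes in $u_1$ and $u_2$.

To make the word rational, replace the shift of every nonempty prefix by a number $\ln(K/N)$ within $O(1/N)$ of it, where $K$ is an integer. Since we round prefixes, errors do not accumulate within the word. Each step changes its shift by $O(1/N)$, so the condition $a<\ln y$ survives for large $L$. The result is a leg $w_j$ with shift $q_j=\delta\ell_j+O(1/N)$.

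Form the spider of Lemma 9. It has $n=\Theta(N^4L)=\Theta(L^{53})$ relations, and its selectivities are quotients of integers of size $O(N)$.

*The cost of an order.* In $D(\pi)$, leg $j$ starts at height $h_0+\delta t_j+O(L/N)$. Consider a copy of $u_k$ that belongs to the triple $(i_1,i_2,i_3)$. All its heights are within some $\eta=O(L/N)$ of those of the unrounded loop started at

$$h^*=h_k+\delta t_j+\rho_k(i_1+i_2+i_3)/N .$$

Since $c$ is monotone in both $x$ and $z$, this copy costs between $F_{u_k}(h^*-\eta)$ and $F_{u_k}(h^*+\eta)$. By (6), and because $G_k$ is locally Lipschitz, all copies of $u_k$ in the leg together cost

$$N^3M_{jk}\bigl(G_k(h_k+\delta t_j)+O(L/N)\bigr).$$

The connecting steps cost $O(N^3)$ in total. As $L/N=L^{-12}$, leg $j$ contributes

$$N^4\Bigl(\sum_k\lambda_{jk}G_k(h_k+\delta t_j)+O(\ell_jL^{-12})\Bigr)$$

to $D(\pi)$. We sum over $j$ and apply (8) and (7), with $N^4=L^{52}$. This gives

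$$D(\pi)=b+\frac\theta2L^{42}\,pen(\pi)+O(L^{41}),\tag{9}$$

where $b$ does not depend on $\pi$.

*Reading off the solution.* The plan that takes $R_0$, $Z$, and then one path after another has bounded sizes throughout. So the optimum is $O(n)$. A plan within a factor $1+n^{-1/4}$ of the optimum thus exceeds it by $O(n^{3/4})=O(L^{40})$. By Lemma 9, its order $\pi$ minimizes $D$ up to $O(L^{40})$. By (9), it minimizes $pen$ up to $O(1/L)$, and hence exactly. The instance has a solution if and only if $pen(\pi)=0$.

*Computing the reduction.* Apart from finitely many integers, the construction depends on $c$ only through a fixed finite list of reals: the shifts in $u_1$ and $u_2$, and the numbers $h_k$, $\rho_k$, $G'_k(h_k)$, $G''_k(h_k)$. Approximations within $N^{-2}$ suffice to compute suitable integers $M_{jk}$ and $K$ in polynomial time.

These reals need not be computable. But they lie in a fixed bounded set, so we can try all $N^{O(1)}$ lists of approximations. We abandon a trial if it exceeds the polynomial time bound of a correct trial or does not yield a query of the stated form. We accept if some trial yields an order with $pen(\pi)=0$. Such an order is a solution, so wrong approximations cannot cause a wrong answer. ∎

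Together, the two theorems show that the ASI property is the boundary of tractability.

**Corollary 11.** *A monotone cost function $c$ has the ASI property if and only if it is a power law. If it lacks the property, then LD-Tree$(c)$ is strongly NP-hard and, unless P = NP, has no fully polynomial approximation scheme.*

*Proof.* It remains to show that the ASI property fails if $c$ is not a power law. Take a large instance with $m\ge2$ in the last proof. Consider the plans consisting of $R_0$, $Z$, the twins, and the legs in an order $\pi$. They cost $D(\pi)$ plus a common constant.

Let $u$ be the leg of the first marker, and let $v$ be the leg of an ordinary job. By (9), $vu$ is strictly cheaper than $uv$ when these are the first two legs. It is strictly more expensive when they are the last two. No rank function is compatible with both facts. ∎

Hardness is usually easy to recognize. For a power law and $y\ge2$, the function $x\mapsto c(x,y,x)$ must have the form $Ax^p+A'$ or $A\ln x+A'$. One jump or kink in this function therefore suffices for hardness. An example is the block nested loop cost $\lceil x/M\rceil y$ with a fixed buffer size $M$. Likewise, the only monotone power laws depending on $z$ alone are $Az^p+A'$ and, apart from the requirement $c\ge0$, $A\ln z+A'$.

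**Corollary 12.** *LD-Tree$(c_{sm})$ is strongly NP-hard, even for proper spider queries.*

*Proof.* Take $Y=500$, $u_1=u_2=(Y,0)$, and $\rho_1=\rho_2=1$. For $h\ge0$ the smoothed cost is $e^h(Ah+A')$ plus a constant, with $A,A'>0$. Then

$$\frac{G''(h)}{G'(h)}=1+\frac{A}{Ah+A+A'}$$

is strictly decreasing for $h>0$. So the reduction can use $h_1=2$, $h_2=1$, $h_0=0$, and $H=6$. Connected sets containing $R_0$ have nonnegative height. Connected sets within a path have size at least $Ye^{-H}>1$. ∎

## 4 An Approximation Scheme

The gap in Theorem 10 tends to zero. We now show that, for sort merge on proper queries, every fixed accuracy can be reached with quasi-polynomially many operations.

Say that $c$ has *polynomial growth* if there is a constant $d\ge1$ with $c(\lambda x,y,\lambda z)\le\lambda^dc(x,y,z)$ for all $\lambda\ge1$. The merging rules in the next proof adapt those used for minimizing maximum cumulative cost by Abdel-Wahab and Kameda [1] and by Liu [9].

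**Theorem 13.** *Let $c$ be monotone and of polynomial growth. Given a proper tree query, $U\ge2$, and $0<\varepsilon\le1$, suppose that some plan has all intermediate sizes at most $U$. Then a plan within a factor $1+\varepsilon$ of the cheapest such plan can be found with*

$$(n\,\varepsilon^{-1}\log U)^{O(\varepsilon^{-1}\log U\,\log^2n)}$$

*operations.*

*Proof.* Let $s^*$ be the cheapest such plan, and assume $n\ge4$. By trying all possibilities, we may fix its first two relations and its last relation. This fixes the costs of the first and last joins. Delete the last relation, which is a leaf. Contract the first two into a root with cost zero and shift $\ln|s_1^*s_2^*|$, to be started at height $0$. Insert dummy nodes of cost and shift zero to obtain a rooted tree with $O(n)$ nodes and maximum degree three.

Any such tree with at least two nodes has an edge whose removal leaves at most three quarters of the nodes on either side. Splitting recursively gives a binary hierarchy of *clusters* of depth $\Lambda=O(\log n)$. A *boundary node* of a cluster is a node with a neighbor outside it. Each cluster has at most $\Lambda$ boundary nodes.

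Put $\delta=\varepsilon/(4d)$, $\eta=\delta/\Lambda$, $\mu=\eta/n$, and $W=1+\ln U$. Round all shifts up to multiples of $\mu$. This raises each height by at most $\delta$. From now on heights are rounded heights, while $F_v$ remains the original cost function of node $v$. Since the query is proper, all heights in all plans are nonnegative.

*Schedules.* A *schedule* of a cluster lists its nodes, parents before children, and divides the list into blocks. Every boundary node must be a block by itself. A block has a shift $q$ and a *deadline* $t$, which is meant as an upper bound on its starting height. The *signature* of a schedule is the list of its pairs $(q,t)$, together with the positions of its boundary nodes. A schedule also has a *price*.

For a single node $v$, we allow as deadline any multiple $t$ of $\mu$ in $[0,\ln U+\delta]$, at price $F_v(t+\delta)$. A schedule of a larger cluster is obtained from schedules of its two parts, at the sum of their prices, in four stages.

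1. Interleave the two lists of blocks, respecting the edge between the parts.
2. Merge some adjacent blocks that contain no boundary nodes of the cluster. Merging $(q_u,t_u)$ and $(q_v,t_v)$ gives $(q_u+q_v,\ \min(t_u,\,t_v-q_u))$.
3. Raise each deadline by a multiple of $\mu$ that is at most $\eta$.
4. Merge again, as in stage 2.

We keep only schedules with at most $K=O(\Lambda W/\eta)$ blocks and with $|q|,|t|\le W$ for all blocks. The four stages depend only on signatures, so it suffices to keep one cheapest schedule per signature. The numbers of signatures and of ways to combine them are $(W/\mu)^{O(K)}$, which gives the stated bound.

For the whole tree, we return a cheapest schedule in which every block meets its deadline when the list is executed from height $0$. Merging preserves the constraints expressed by the deadlines, and each level of the hierarchy relaxes them by at most $\eta$. Every node therefore starts at most $\Lambda\eta=\delta$ above its original deadline. Hence the true cost is at most the price.

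*A cheap schedule survives.* Give each node its starting height in $s^*$ as deadline. By polynomial growth, the total price is at most $e^{2d\delta}\le1+\varepsilon$ times the cost of these nodes in $s^*$.

Process the clusters bottom-up. We maintain a plan of the whole tree, initially $s^*$, in which all current blocks are contiguous, occur in the order of their schedules, and meet their deadlines. In stage 1 we use the interleaving given by this plan.

Let $u,v$ be consecutive blocks of the cluster without boundary nodes. The plan contains a segment $uwv$, where $w$ consists of blocks of other clusters. No edge connects $w$ to $u$ or $v$, so both $uvw$ and $wuv$ are legal. In each of the following cases, one of them meets all deadlines, and we may merge $u$ and $v$.

- (a) $q_u\ge0\ge q_v$. Use $uvw$ if $w$ has nonnegative shift, and $wuv$ otherwise. No block starts higher than before.
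- (b) $q_u,q_v<0$ and $t_u\le t_v$. Use $uvw$. Then $w$ starts lower, and $v$ starts below $t_u\le t_v$. The merged block has deadline $t_u$.
- (c) $q_u,q_v\ge0$ and $t_u+q_u\ge t_v+q_v$. Use $wuv$. Then $w$ starts no higher, $v$ starts at the same height, and $u$ starts at height at most $t_v-q_u\le t_u$. The merged block has $t+q=t_v+q_v$.

The boundary nodes cut the schedule into at most $\Lambda+1$ runs. In stage 2, apply (a) as long as possible. Each run then consists of blocks of negative shift followed by blocks of nonnegative shift. In stage 3, make $t$ a multiple of $\eta$ for the former, and $t+q$ a multiple of $\eta$ for the latter. In stage 4, apply (b) and (c) as long as possible. These merges preserve the multiples of $\eta$.

Now $t$ strictly decreases along the first part of each run, and $t+q$ strictly increases along the second. Deadlines never exceed $\ln U+2\delta\le W$, and they are met at nonnegative heights. The final height is also at most $W$. Thus $0\le t\le W$ and $|q|\le W$ for every block. Each run has $O(W/\eta)$ blocks, so the schedule is within our limits. ∎

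**Corollary 14.** *For proper tree queries and $0<\varepsilon\le1$, a plan within a factor $1+\varepsilon$ of the optimal sort merge cost can be found with $(n/\varepsilon)^{O(\varepsilon^{-2}\log^3n)}$ operations.*

*Proof.* Compute a plan optimal for $C_{out}$, and let $\bar x$ and $X$ be as in Lemma 3 and its proof. If $\bar x\ge n^{1/\varepsilon}$, this plan is good enough by that lemma. Otherwise $X\le n^{1+1/\varepsilon}$. By (1), every intermediate size of an optimal sort merge plan is then at most $X(1+\log X)=n^{O(1/\varepsilon)}$. The function $c_{sm}$ has polynomial growth with $d=3$, so Theorem 13 applies. ∎

## 5 Conclusion and Future Work

For left-deep plans of tree queries without cross products, the monotone cost functions fall into two classes. Power laws can be optimized by ranks. All others, including sort merge, lead to a strongly NP-hard problem. For sort merge on proper queries, minimizing the intermediate sizes remains a good approximation when these sizes are large (Lemma 3), and every fixed accuracy can be reached with quasi-polynomially many operations.

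Three questions remain open. We do not know whether sort merge admits a polynomial-time approximation scheme. Our reduction needs long paths, so the classification may differ for trees of bounded depth. Finally, one would like a corresponding classification of cost functions when cross products or bushy trees are allowed.

## References

1. Abdel-Wahab, H., Kameda, T.: Scheduling to Minimize Maximum Cumulative Cost Subject to Series-Parallel Precedence Constraints. Oper. Res. **26** (1978) 141–158
2. Chatterji, S., Evani, S., Ganguly, S., Yemmanuru, M.: On the Complexity of Approximate Query Optimization. Proc. ACM Symp. Principles of Database Systems (PODS), (2002) 282–292
3. Cluet, S., Moerkotte, G.: On the Complexity of Generating Optimal Left-Deep Processing Trees with Cross Products. Proc. Int. Conf. Database Theory (ICDT), (1995) 54–67
4. Garey, M., Johnson, D.: Computers and Intractability: A Guide to the Theory of NP-Completeness. Freeman, San Francisco (1979)
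5. Höhn, W., Jacobs, T.: On the Performance of Smith's Rule in Single-Machine Scheduling with Nonlinear Cost. ACM Trans. Algorithms **11(4)** (2015)
6. Horn, W.: Single-Machine Job Sequencing with Treelike Precedence Ordering and Linear Delay Penalties. SIAM J. Appl. Math. **23** (1972) 189–202
7. Ibaraki, T., Kameda, T.: On the Optimal Nesting Order for Computing N-Relational Joins. ACM Trans. Database Systems **9(3)** (1984) 482–502
8. Krishnamurthy, R., Boral, H., Zaniolo, C.: Optimization of Nonrecursive Queries. Proc. Int. Conf. Very Large Databases (VLDB), (1986) 128–137
9. Liu, J.: An Application of Generalized Tree Pebbling to Sparse Matrix Factorization. SIAM J. Algebraic Discrete Methods **8** (1987) 375–395
10. Moerkotte, G.: Building Query Compilers. Book draft, University of Mannheim
11. Monma, C., Sidney, J.: Sequencing with Series-Parallel Precedence Constraints. Math. Oper. Res. **4** (1979) 215–224
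12. Rothkopf, M., Smith, S.: There Are No Undiscovered Priority Index Sequencing Rules for Minimizing Total Delay Costs. Oper. Res. **32** (1984) 451–456
13. Scheufele, W., Moerkotte, G.: On the Complexity of Generating Optimal Plans with Cross Products. Proc. ACM Symp. Principles of Database Systems (PODS), (1997) 238–248
14. Taneja, A., Marcus, R.: Join Order Enumeration and Optimization for Double-Star and Helix Join Graphs. arXiv:2610.15187 (2026)
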